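# Optimal Estimation of Change from Differences Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ individuals has parameters $(p_i,q_i)$, drawn from an unknown distribution on $[0,1]^2$, and produces binomial counts $X_i$ before an event and $Y_i$ after it. With $t$ trials on each side and sparse observations, Vinayak, Kong and Kakade showed that the distribution of the change $q_i-p_i$ and its $\ell_1$-magnitude have minimax error of order $1/\sqrt{t\min\{t,\log N\}}$. They remarked that the differences $Y_i-X_i$ are not enough for this task. We determine what the differences do reveal when individual $i$ has $t_i$ trials on each side.

In a large population, both minimax errors have order $1/\sqrt{\Sigma}$, where $\Sigma$ is the *sum of the distinct values* among $t_1,\dots,t_N$. Giving everyone $t$ trials therefore leaves an error of order $1/\sqrt t$, while giving some individuals *fewer* trials can reduce it to $1/t$. For $m\le t\le N^{1-\epsilon}$, the best design with at most $m$ distinct values, none above $t$, has error of order $1/\sqrt{t\min\{m,\log N\}}$. Thus order $\min\{t,\log N\}$ distinct values are necessary and sufficient to match the rate for full pairs. More generally, we give the minimax rate of every sparse design. It is attained both by an explicit extrapolation estimator and by the maximum likelihood estimator.

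## 1 Introduction

Before-and-after studies are often summarized by one number per individual. A school may report a gain score without the two test scores. A health registry may release the net change in a patient's number of flu seasons while withholding the counts themselves. If only the change is of interest, it is natural to ask how much such a summary loses.

Vinayak, Kong and Kakade [VKK19] studied change in a population of binomial parameters when both counts $X$ and $Y$ are available. Their Remark 2.3 says that the difference $Z=Y-X$ does not suffice, and points to the second moment. With $t$ trials on each side and $\delta=q-p$,

$$
\mathrm E[Z^2/t^2]=\mathrm E[\delta^2]+\frac1t\,\mathrm E[p(1-p)+q(1-q)]. \tag{1}
$$

The noise level in the last term is unknown, so it is confounded with the spread of the changes.

However, the two terms in (1) depend differently on $t$. Two groups of individuals with different numbers of trials determine both terms. This suggests that variation in the number of trials can substitute for the missing counts.

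**Our Contributions:** We answer the following question. *How accurately can the distribution and magnitude of change be estimated from differences alone, and how should the numbers of trials be chosen?*

- We prove lower bounds for arbitrary numbers of trials. For every finite set $T$, we construct two populations whose differences have exactly the same law for each $t\in T$. Their magnitudes of change differ by at least a constant times $(\sum_{t\in T}t)^{-1/2}$.
- We give an estimator that matches this bound in large populations, and we determine the minimax rate at finite $N$ for every sparse design. The maximum likelihood estimator (MLE) attains the same rate.
- We find the best rate possible with a given number of distinct trial counts. It interpolates between the rate of the naive estimator and the rate for full pairs.

### 1.1 Problem Setup and Summary of Results

A *design* is a list $\mathbf t=(t_1,\dots,t_N)$ of positive integers, called *lengths*, fixed in advance. The pairs $(p_i,q_i)$ are drawn independently from a distribution $R$ on $[0,1]^2$. Given these pairs, the counts $X_i\sim\mathrm{Bin}(t_i,p_i)$ and $Y_i\sim\mathrm{Bin}(t_i,q_i)$ are independent. We know the design and observe only

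$$Z_i=Y_i-X_i,\qquad i=1,\dots,N.$$

The targets are the law $\Delta_R$ of $\delta=q-p$ and its magnitude $\|\Delta_R\|_1=\mathrm E_R|\delta|$.

Let $T$ be the set of distinct lengths, and put $\Sigma(T)=\sum_{t\in T}t$. Let $N_t$ be the number of individuals of length $t$, and put $N_{\min}=\min_{t\in T}N_t$. We call a design *sparse* if $N_{\min}\ge4\Sigma(T)^3$. For equal groups and lengths at most $t$, it suffices that $N\ge4t^7$. For comparison, the upper bounds of [VKK19] assume $t=O(N^{1/8-\epsilon})$.

**Theorem 1.1 (Informal).** *For both targets, the minimax error has the following order.*

- *When every length in $T$ is used sufficiently often, it is $1/\sqrt{\Sigma(T)}$.*
- *For the best design with at most $m$ distinct lengths, none above $t$, where $m\le t\le N^{1-\epsilon}$, it is $1/\sqrt{t\min\{m,\log N\}}$.*
- *For every sparse design, it is $1/\sqrt{S_*}$, where*

$$
S_*=\inf_{k\ge0,\ \tau_1,\dots,\tau_k>0}\left\{\sum_{j=1}^k\tau_j+\sum_{i=1}^N\prod_{j=1}^k\left(\frac{t_i-\tau_j}{t_i+\tau_j}\right)^2\right\}.
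$$

### 1.2 Related Works

**Populations of parameters:** Tian, Kong and Valiant [TKV17] and Vinayak, Kong, Valiant and Kakade [VKVK19] established the Wasserstein rates for binomial mixtures. The paired problem is from [VKK19]. All three papers observe the full counts. To our knowledge, no minimax rate was known for the differences, even with one length.

**Unequal numbers of trials:** Lee, Baćak and Kennedy [LBK25] and Lee and Kennedy [LK26] estimate a smooth binomial mixing density under unequal lengths. The preprint [Rep26] chooses replication counts under a total budget, including under a fixed limit on the number of distinct counts. When a full count or record is available, a long record can be subsampled to a short one, so shortening a record cannot add information. A difference cannot be subsampled in this way. In our problem, shortening records improves the rate even when trials are free.

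**Unknown noise levels:** Normal mixtures over both mean and variance are not identifiable in general [Tei60]. This suggests the rate $1/\sqrt t$ for one length. A normal approximation cannot prove that rate for all $N$, because a large population detects the approximation error. Jochmans and Weidner [JW19] correct the leading bias in the empirical distribution of noisy estimates. They assume smoothness and use either the individual variances or the original records.

**Extrapolation:** Combining sample sizes to cancel bias underlies Richardson extrapolation, the jackknife, and Butzer's combinations of Bernstein polynomials [But53]. Simulation-extrapolation [CS94] is a related idea. Jiao, Han and Weissman [JHW18] analyze jackknives of fixed order in the binomial model, and Oates et al. [OKT+25] choose extrapolation weights using a reproducing kernel. Our estimator belongs to this family. Our contribution is a kernel for which extrapolation of unbounded order is rate-optimal among all estimators.

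**Approximation theory:** Our lower bound starts from the moment-matching measures for $|x|$ used in [LNS99, CL11, VKK19]. The product in $S_*$ is a Blaschke product. Such products also govern rates of approximation by Müntz polynomials [New74].

## 2 Main Results

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants, and $\asymp_\epsilon$ when they may depend on $\epsilon$. The law of a difference of length $t$ is denoted by $P_t^R$.

**Definition 2.1 (Minimax Errors).** Let $W_1$ be the Wasserstein-1 distance, which on the line is the $L^1$ distance between distribution functions. Define

$$
\mathcal M_W(\mathbf t)=\inf_{\widehat\Delta}\sup_R\mathrm E\,W_1(\widehat\Delta,\Delta_R),\qquad
\mathcal M_1(\mathbf t)=\inf_{\widehat a}\sup_R\mathrm E\,\big|\widehat a-\|\Delta_R\|_1\big|,
$$

where the estimators are functions of $Z_1,\dots,Z_N$.

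Since $|x|$ is 1-Lipschitz, the plug-in estimate $\|\widehat\Delta\|_1$ has error at most $W_1(\widehat\Delta,\Delta_R)$. Hence $\mathcal M_1\le\mathcal M_W$. It suffices to bound $\mathcal M_1$ from below and $\mathcal M_W$ from above.

**Definition 2.2 (Effective Length).** For a finite multiset $U$ of positive reals, possibly empty, put

$$
\Sigma(U)=\sum_{\tau\in U}\tau,\qquad B_U(t)=\prod_{\tau\in U}\frac{t-\tau}{t+\tau}.
$$

For a given design, define

$$
I(S)=\inf_{\Sigma(U)\le S}\sum_{i=1}^NB_U(t_i)^2,\qquad
S_*=\inf_U\Big\{\Sigma(U)+\sum_{i=1}^NB_U(t_i)^2\Big\}.
$$

We call $S_*$ the *effective length* of the design.

One can think of an adversary who pays $\tau$ to erase the information at length $\tau$ and weaken it at other lengths. Then $I(S)$ is the information left after spending $S$.

Taking $U=\emptyset$ or $U=T$ gives $S_*\le\min\{N,\Sigma(T)\}$. Also $S_*\ge1/4$, because $B_U(t)^2\ge1-4\Sigma(U)$ for $t\ge1$. For every $S\ge 0$ and integer $k\ge1$,

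$$
S_*\le S+I(S),\qquad I(kS)\le \frac{I(S)^k}{N_{\min}^{k-1}}. \tag{2}
$$

For the second inequality, repeat each element of $U$ exactly $k$ times and use $N_{\min}\max_iB_U(t_i)^2\le\sum_iB_U(t_i)^2$. We will also use the elementary bounds

$$
\frac{1-x}{1+x}\ge e^{-3x}\quad(0\le x\le\tfrac12),\qquad
\frac{1-x}{1+x}\le e^{-2x}\quad(0\le x\le1). \tag{3}
$$

### 2.1 Information Theoretic Lower Bounds

**Theorem 2.1.**

1. *Let $S\ge1$ and $\Sigma(U)\le S$. There are distributions $R_0,R_1$ on $[0,1]^2$ such that*
$$
\|\Delta_{R_0}\|_1-\|\Delta_{R_1}\|_1\ge\frac c{\sqrt S},\qquad
\mathrm{TV}(P_t^{R_0},P_t^{R_1})\le\frac12|B_U(t)|\quad\text{for all integers }t\ge1.
$$
2. *If $S\ge1$ and $I(S)\le1$, then $\mathcal M_1(\mathbf t)\ge c/\sqrt S$. In particular, every design satisfies $\mathcal M_1(\mathbf t)\ge c/\sqrt{\Sigma(T)}$.*
3. *If $N_{\min}\ge4S_*^2$, as holds for every sparse design, then $\mathcal M_1(\mathbf t)\ge c/\sqrt{S_*}$.*

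With $U=T$, the two populations in part 1 produce identically distributed data, whatever the value of $N$.

### 2.2 Estimators for the Distribution and the Magnitude of Change

**The extrapolation estimator.** This is a smoothed empirical distribution of the ratios $Z_i/t_i$, with signed weights that depend only on the design.

Fix a frequency $\Omega\ge1$ and a penalty $\mu>0$. Suppose that $A=\{i:t_i\ge16\Omega\}$ is nonempty. For $i,j\in A$, put

$$
\zeta(t)=\frac{\Omega^2+8\Omega}{\Omega^2+t},\qquad
K_{ij}=\frac{(1+\Omega^2/t_i)^2(1+\Omega^2/t_j)^2}{1-\zeta(t_i)\zeta(t_j)}.
$$

Expanding the denominator as a geometric series shows that $K$ is positive semidefinite. Define

$$
V(\Omega,\mu)=\frac1{\mathbf 1^\top(K+\mu\,\mathrm{Id})^{-1}\mathbf 1},\qquad
w=V(\Omega,\mu)\,(K+\mu\,\mathrm{Id})^{-1}\mathbf 1. \tag{4}
$$

Then $\sum_iw_i=1$ and $w^\top Kw+\mu\|w\|_2^2=V(\Omega,\mu)$.

Let $\Phi$ be the distribution function whose density is proportional to $(\sin(x/4)/x)^4$. It has a finite first absolute moment, and its characteristic function vanishes outside $[-1,1]$. Set

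$$
\widehat H(x)=\sum_{i\in A}w_i\,\Phi\big(\Omega(x-Z_i/t_i)\big). \tag{5}
$$

Let $\widehat\Delta$ be a distribution on $[-1,1]$ whose distribution function is closest to $\widehat H$ in $L^1[-1,1]$.

To tune the estimator, take $\mu=\Omega^2$. Among $\Omega\in\{1,2,4,\dots\}$ with $A\ne\emptyset$, choose one that minimizes $(1+V(\Omega,\Omega^2))/\Omega^2$. If there is none, output the point mass at $0$.

**The MLE.** Let $\widehat R$ be any maximizer of $\sum_i\log P_{t_i}^R(Z_i)$ over distributions on $[0,1]^2$, and put $\widehat\Delta_{\rm mle}=\Delta_{\widehat R}$.

**Theorem 2.2.**

1. *For every design, $\sup_R\mathrm E\,W_1(\widehat\Delta,\Delta_R)\le C/\sqrt{S_*}$.*
2. *For every sparse design, $\sup_R\mathrm E\,W_1(\widehat\Delta_{\rm mle},\Delta_R)\le C/\sqrt{S_*}$.*

*Consequently, every sparse design satisfies $\mathcal M_1(\mathbf t)\asymp\mathcal M_W(\mathbf t)\asymp1/\sqrt{S_*}$.*

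The next three corollaries evaluate these bounds. The last two do not require a sparse design.

**Corollary 2.1 (Large Populations).** *If $N_{\min}\ge e^{3\Sigma(T)}$, then*

$$\mathcal M_1(\mathbf t)\asymp\mathcal M_W(\mathbf t)\asymp\frac1{\sqrt{\Sigma(T)}}.$$

**Corollary 2.2 (Equally Spaced Lengths).** *Fix $\epsilon\in(0,1)$ and let $t\le N^{1-\epsilon}$. Let $m,h$ be positive integers with $mh\le t/2$. Suppose that $T=\{t,t-h,\dots,t-(m-1)h\}$ and $N_{\min}\ge\lfloor N/m\rfloor$. Then*

$$
\mathcal M_1(\mathbf t)\asymp_\epsilon\mathcal M_W(\mathbf t)\asymp_\epsilon
\left(t\min\Big\{m,\frac{\log N}{\log(t/(mh))}\Big\}\right)^{-1/2}.
$$

**Corollary 2.3 (Best Design).** *Fix $\epsilon\in(0,1)$, and let $2\le t\le N^{1-\epsilon}$ and $1\le m\le t$. Over designs with at most $m$ distinct lengths, none above $t$,*

$$
\min_{\mathbf t}\mathcal M_1(\mathbf t)\asymp_\epsilon\min_{\mathbf t}\mathcal M_W(\mathbf t)\asymp_\epsilon\frac1{\sqrt{t\min\{m,\log N\}}}.
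$$

The last rate matches the lower bound of [VKK19] for full pairs exactly when $m$ is at least of order $\min\{t,\log N\}$.

**Remark 2.1 (The naive estimator).** With a common length $t\le N$, the empirical distribution of the $Z_i/t$ has error $O(1/\sqrt t)$. By Theorem 2.1, no estimator based on the differences improves this rate.

**Remark 2.2 (The joint distribution).** The parameters $(p,q)$ and $(1-q,1-p)$ give the same law of $Z$ at every length. Thus $R$ cannot be estimated consistently under any design, although $\Delta_R$ can be estimated at the rate for full pairs. With full pairs, [VKK19] found these two problems equally hard.

**Remark 2.3 (Beyond coins).** The proof of Theorem 2.2(1) uses only that $Z_i$ is a sum of $t_i$ independent draws from a distribution on $[-1,1]$, these distributions being i.i.d. across individuals. Our model is a special case, so the lower bounds carry over too. The same minimax rates therefore govern learning a population of means from sample means and sample sizes, with no standard errors.

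## 3 Proof Sketches for Main Results

Complete proofs are in the appendices.

**Proof sketch for the lower bounds:** The construction in [VKK19] fixes $p=1/2$. The law of $Z$ then determines the law of $Y$, so we need a construction in which the noise level also varies.

Put $s=(2p-1)(2q-1)$. Every expectation $u(\delta,s)=\mathrm E f(Z)$ at length $t$ satisfies

$$
\partial_\delta^2u=-4\,(t-1-\delta\partial_\delta-s\partial_s)\,\partial_su.
$$

This identity trades spread in $\delta$ for a change in the noise level. We build a higher-order operator that does so at all the prescribed lengths at once. We apply its transpose to the product of an iterated antiderivative of a moment-matching measure in $\delta$ and a bump function in $s$. The resulting signed measure is invisible at those lengths, and its $\delta$-marginal is the moment-matching measure.

The main task is to bound its total variation. At resolution $\eta$ in $\delta$, hiding from length $\tau$ uses an interval of $s$ of width about $\tau\eta^2$. These widths add, and the range of $s$ is bounded. This leads to $\eta\asymp1/\sqrt{\sum\tau}$.

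**Proof sketch for the upper bounds:** Fix a frequency $|\xi|\le\Omega$, and view the characteristic function of $Z/t-\delta$ as a function of $t$. It extends to a bounded analytic function of $\zeta(t)$ on the unit disc. The center of the disc corresponds to $t=\infty$, where there is no noise.

The weights (4) extrapolate from the observed lengths to this center. If they fail, duality gives an analytic function that is large at the center and small at the observed lengths. Its zeros yield a multiset $U$ showing that $I(C\Omega^2)$ is small. Extrapolation therefore succeeds up to $\Omega\asymp\sqrt{S_*}$.

## 4 Performance of Specific Designs

**Computing the weights:** Individuals of equal length receive equal weights. The total weights of the groups are given by (4), with one row per length and with $\mu\,\mathrm{Id}$ replaced by $\mu\,\mathrm{diag}(1/N_t)$. Each candidate $\Omega$ thus requires one linear system of size at most $|T|$. We have not optimized constants, and the comparisons below are theoretical rates.

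**Large populations:** Corollary 2.1 gives the following errors.

| Set of lengths $T$ | Order of the minimax error |
|---|---|
| $\{t\}$ | $1/\sqrt t$ |
| $\{1,2,4,\dots,t\}$ | $1/\sqrt t$ |
| $\{\lfloor t/j\rfloor:1\le j\le m\}$, with $2\le m\le\sqrt t$ | $1/\sqrt{t\log m}$ |
| any $m$ lengths in $[t/2,t]$ | $1/\sqrt{tm}$ |
| $\{1,2,3,\dots,t\}$ | $1/t$ |

In particular, the doubling sequence customary in extrapolation improves on a single length by at most a constant factor.

**Finite populations:** Spacing matters when $N$ is limited. Take $N=t^a$ for a fixed $a>1$, and let $t$ grow. By Corollary 2.2, the $\lfloor\sqrt t\rfloor$ consecutive lengths ending at $t$ still give error of order $1/\sqrt t$. About $\log t$ lengths spread evenly over $[t/2,t]$ give $1/\sqrt{t\log t}$, the rate for full pairs.

## A Proofs of Minimax Lower Bounds

Write $(x)_k=x(x-1)\cdots(x-k+1)$. For a signed measure, $\|\cdot\|$ denotes the total variation norm, and for an integrable function it denotes the $L^1$ norm. We use the contour form of Newton's interpolation formula. If $P(x)=\sum_k\gamma_k(x)_k$ is a polynomial, then

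$$
\gamma_k=\frac1{2\pi \mathrm i}\oint\frac{P(x)}{(x)_{k+1}}\,dx \tag{6}
$$

over any circle enclosing $0,1,\dots,k$.

We also use two classical results. Let $E_r(f)$ be the error of best uniform approximation to $f$ on $[-1,1]$ by polynomials of degree at most $r$.

- Bernstein's theorem [Ber14] states that $E_r(|x|)\ge c/r$ for $r\ge1$.
- Jackson's theorem [Che66, Chapter 4] states that, for $f\in C^k[-1,1]$ and $1\le k\le r$,
$$E_r(f)\le(\pi/2)^k\,\|f^{(k)}\|_\infty/(r+1)_k.$$

### A.1 Differential identities for the law of a difference

Given $(p,q)$, the difference $Z$ is a sum of $t$ independent copies of a step $W\in\{-1,0,1\}$. In the coordinates $\delta=q-p$ and $s=(2p-1)(2q-1)$,

$$
\Pr(W=\pm1)=\frac{1-s}4\pm\frac\delta2,\qquad \Pr(W=0)=\frac{1+s}2.
$$

We work on the rectangle $\mathcal Q=[-\frac18,\frac18]\times[0,\frac12]$, where all three probabilities are at least $1/16$. Every $(\delta,s)\in\mathcal Q$ comes from a point of $[0,1]^2$, namely

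$$
2p-1=\sqrt{\delta^2+s}-\delta,\qquad 2q-1=\sqrt{\delta^2+s}+\delta.
$$

It therefore suffices to construct distributions on $\mathcal Q$.

Let $\mathcal V_t$ be the space of polynomials $u(\delta,s)=\mathrm E_{\delta,s}f(Z)$ at length $t$, as $f$ varies. Let $\mathcal E=\delta\partial_\delta+s\partial_s$, and fix an integer $n\ge1$. A polynomial $\Pi(x,y)$ of total degree at most $n$ has a unique expansion

$$
\Pi(x,y)=\sum_{j=0}^nc_j(y)\,(x)_{n-j},\qquad \deg c_j\le j. \tag{7}
$$

We associate with it the differential operator

$$
L_\Pi=\sum_{j=0}^nc_j(\mathcal E)\,\partial_\delta^{2(n-j)}(-4\partial_s)^j.
$$

**Lemma A.1.** *If $t<n$, then $L_\Pi$ vanishes on $\mathcal V_t$. For every $t$, the restriction of $L_\Pi$ to $\mathcal V_t$ depends only on the values of $\Pi$ on the line $x+y=t-n$.*

*Proof.* For $r>0$, put $\lambda=(r-1)/(r+1)$ and $\ell=2\lambda\delta-\lambda^2s$. The step probabilities give

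$$
\mathrm E\,r^Z=\left(\frac{(r+1)^2}{4r}\right)^t(1+\ell)^t.
$$

The functions $k\mapsto r^k$ span all functions on $\{-t,\dots,t\}$, so the polynomials $(1+\ell)^t$ span $\mathcal V_t$. Differentiating and expanding,

$$
\partial_\delta^{2(n-j)}(-4\partial_s)^j(1+\ell)^t=(4\lambda^2)^n\sum_{d\ge0}(t)_{2n-j+d}\frac{\ell^d}{d!}.
$$

Now $\mathcal E\ell^d=d\ell^d$ and $(t)_{2n-j+d}=(t)_{n+d}(t-n-d)_{n-j}$. Hence

$$
L_\Pi(1+\ell)^t=(4\lambda^2)^n\sum_{d\ge0}(t)_{n+d}\,\Pi(t-n-d,d)\,\frac{\ell^d}{d!}.
$$

Both claims follow. ∎

### A.2 The construction

Fix $S\ge1$ and $U$ with $\Sigma(U)\le S$. Put $M=\lceil\sqrt S\rceil$ and $n=2M$, so that $2\sqrt S\le n\le4\sqrt S$. Let $\tau_1\ge\dots\ge\tau_M$ be the $M$ largest elements of $U$, padded with zeros if necessary. This list contains every element of $U$ that is at least $\sqrt S$.

**The operator.** Write $z=x-\frac{n-1}2$ and $r_i(y)=\tau_i-y-\frac{3n-1}2$. Define

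$$
\Pi(x,y)=\prod_{i=1}^M\big(z^2-r_i(y)^2\big).
$$

Its expansion (7) has $c_0=1$. On the line $x+y=t-n$ we have $z-r_i=t-\tau_i$. For each $0\le J\le M$, the polynomial $\Pi$ therefore agrees on that line with

$$
\Pi_{t,J}(x,y)=\prod_{i\le J}(t-\tau_i)(t+\tau_i-2y-3n+1)\ \prod_{i>J}\big(z^2-r_i(y)^2\big). \tag{8}
$$

In particular, $\Pi_{t,0}=\Pi$.

**The bump in $s$.** Put $b_{2i-1}=b_{2i}=\tau_i+n$ for $i\le M$, and

$$
a_j=b_j+\Big(\frac1j\sum_{i=j}^nb_i^2\Big)^{1/2},\qquad 1\le j\le n.
$$

Both sequences are nonincreasing, and $\sum_jb_j\le2S+n^2\le18S$. An inequality of Stechkin gives

$$
\sum_j\Big(\frac1j\sum_{i\ge j}b_i^2\Big)^{1/2}\le2\sum_jb_j.
$$

To check it, note that the left side is a norm in $b$. On the sequence of $k$ ones followed by zeros, this norm is at most $\sum_{j\le k}\sqrt{k/j}\le2k$. Every nonnegative nonincreasing sequence is a nonnegative combination of such sequences. Consequently $\sum_ja_j\le54S$.

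We use the standard construction by repeated convolution [Hör90, §1.3]. Convolve the uniform densities on $[0,a_j/(280S)]$, for $1\le j\le n$, with $n$ copies of the uniform density on $[0,n/(280S)]$. The widths sum to at most $1/4$. Convolve once more with a smooth probability density supported in $[0,1/4]$, and call the result $\varphi$.

Then $\varphi$ is a smooth probability density supported in $[0,1/2]$. The derivative of a uniform density of width $h$ is a measure of norm $2/h$. Placing each derivative on a different factor, and using $S\le n^2/4$, gives

$$
\|\varphi^{(j+l)}\|\le\frac{(560S)^j}{a_1\cdots a_j}\,(140n)^l,\qquad 0\le j,l\le n. \tag{9}
$$

**The measure in $\delta$.** Put $\eta=\kappa/\sqrt S$, where $\kappa\le e^{-7}$ is an absolute constant chosen below. Then $n\eta\le1/8$. By Bernstein's theorem and Hahn–Banach duality, there is a signed measure $G$ on $[-n\eta,n\eta]$ that annihilates polynomials of degree at most $6n$ and satisfies

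$$
\|G\|=1,\qquad\int|\delta|\,dG\ge c\eta. \tag{10}
$$

Let $G_0=G$, and let $G_k$ be its $k$-fold antiderivative, taken from $-\infty$. For $k\le3n$, the vanishing moments ensure that $G_k$ is supported in $[-n\eta,n\eta]$. Integration by parts and Jackson's theorem give

$$
\Big|\int f^{(k)}G_k\Big|=\Big|\int f\,dG\Big|\le\Big(\frac\pi2\cdot\frac{n\eta}{3n}\Big)^k\|f^{(k)}\|_\infty.
$$

Thus

$$
\|G_k\|\le\eta^k,\qquad0\le k\le3n. \tag{11}
$$

For smooth $u$ on $\mathbb R^2$, define

$$
\nu(u)=\iint(L_\Pi u)(\delta,s)\,G_{2n}(\delta)\varphi(s)\,d\delta\,ds.
$$

### A.3 Bounds on the construction

The constants in this subsection do not depend on $\kappa$.

**Lemma A.2.** *Suppose that $\tau_i\ge t/2$ for all $i\le J$, and put $\theta=\prod_{i\le J}|t-\tau_i|/(t+\tau_i)$. The coefficients of $\Pi_{t,J}$ in (7) satisfy*

$$
|c_j(y)|\le\theta\,C^ja_1\cdots a_j\qquad\text{for } 0\le j\le n \text{ and complex }|y|\le5n.
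$$

*Proof.* We have $c_0=1$ if $J=0$, and $c_0=0$ otherwise. This settles $j=0$.

For $j\ge1$, apply (6) on the circle $|z|=\rho$, where $\rho=a_j\ge n$. Since $|r_i(y)|\le7b_{2i}$, a factor of (8) with $i>J$ has modulus at most $\rho^2+49b_{2i}^2$. For $i\le J$ we have $t+\tau_i\le3\tau_i$, so the corresponding factor has modulus at most

$$
|t-\tau_i|(3\tau_i+13n)\le39\,\frac{|t-\tau_i|}{t+\tau_i}\,b_{2i}^2.
$$

Therefore

$$
|\Pi_{t,J}(x,y)|\le\theta\rho^n\prod_{i=1}^n(1+49b_i^2/\rho^2)^{1/2}.
$$

For the denominator in (6), we have

$$
|(x)_n|=\prod_{i=1}^M\big|z^2-(i-\tfrac12)^2\big|\ge(\rho^2-n^2/4)^M\ge\rho^n(1+n^2/\rho^2)^{-n/2}.
$$

Also $|(x)_n/(x)_{n-j+1}|\le(2\rho)^{j-1}$. It follows that

$$
|c_j(y)|\le\theta(2\rho)^j\prod_{i=1}^n\Big[(1+49b_i^2/\rho^2)(1+n^2/\rho^2)\Big]^{1/2}.
$$

For $i\le j$, both $\rho$ and $b_i$ are at most $a_i$, so the $i$th factor is at most $10a_i/\rho$. For $i>j$, it is at most $\exp(25b_i^2/\rho^2)$, because $n\le b_i$. Finally, $\sum_{i>j}b_i^2\le j\rho^2$ by the definition of $a_j$. The claim follows with $C=20e^{25}$. ∎

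**Lemma A.3.** *Let $0\le j,k\le n$, and let $P$ be a polynomial of degree at most $j$. For every smooth $u$,*

$$
\left|\iint\big[P(\mathcal E)\partial_\delta^{2(n-j)}(-4\partial_s)^ju\big]G_{2n}\varphi\right|
\le\frac{(C\kappa^2)^j}{a_1\cdots a_j}\ \max_{|y|\le5n}|P(y)|\ \ \eta^k\sup_{\mathcal Q}|\partial_\delta^ku|,
$$

*where the maximum is over complex $y$.*

*Proof.* We integrate by parts in the sense of compactly supported distributions. The transpose of $\mathcal E$ is $-\mathcal E-2$, and each first-order partial derivative satisfies $\partial\mathcal E=(\mathcal E+1)\partial$. Move all derivatives off $u$, write $G_{2j}=\partial_\delta^kG_{2j+k}$, and move these $k$ derivatives back onto $u$. The integral becomes

$$
\pm4^j\big\langle\partial_\delta^ku,\ \widetilde P(\mathcal E)\Psi\big\rangle,
$$

where

$$
\Psi=G_{2j+k}\otimes\varphi^{(j)},\qquad \widetilde P(y)=P(-y+k+j-2n-2).
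$$

Expand $\widetilde P(y)=\sum_{l\le j}\gamma_l(y)_l$. Formula (6) on the circle $|y|=2n$ gives

$$|\gamma_l|\le n^{-l}\max_{|y|\le5n}|P(y)|.$$

Next,

$$
(\mathcal E)_l=\sum_{i=0}^l\binom li\delta^is^{l-i}\partial_\delta^i\partial_s^{l-i}.
$$

On monomials, this is Vandermonde's identity. The support of $\Psi$ lies in $\mathcal Q$, and $|\delta|\le n\eta$ and $|s|\le1$ there. Hence (9) and (11) give

$$
\|(\mathcal E)_l\Psi\|\le\frac{(560S)^j}{a_1\cdots a_j}\sum_{i=0}^l\binom li(n\eta)^i\eta^{2j+k-i}(140n)^{l-i}
=\frac{(560\kappa^2)^j}{a_1\cdots a_j}\,\eta^k(141n)^l.
$$

Multiply by $4^j|\gamma_l|$ and sum over $l\le j$. ∎

**Lemma A.4.** *If $u=\mathrm E_{\delta,s}f(Z)\in\mathcal V_t$ with $|f|\le1$, then $\sup_{\mathcal Q}|\partial_\delta^ku|\le(e^4\sqrt{tk})^k$. For $k=0$, the right side is read as $1$.*

*Proof.* The case $k=0$ is immediate. Fix $(\delta,s)\in\mathcal Q$, and put $g(a)=a/(2\Pr(W=a))$ for $a\in\{-1,0,1\}$. Then $\mathrm Eg(W)=0$ and $\mathrm Eg(W)^2\le8$. For complex $y$,

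$$
u(\delta+y,s)=\mathrm E_{\delta,s}\Big[f(Z)\prod_{i=1}^t\big(1+yg(W_i)\big)\Big].
$$

By Cauchy–Schwarz, this has modulus at most $(1+8|y|^2)^{t/2}\le e^{4t|y|^2}$. Apply Cauchy's estimate on the circle $|y|=\sqrt{k/t}$. ∎

### A.4 Proof of Theorem 2.1

**Part 1.** Choose $\kappa\le e^{-7}$ so that $\kappa^2$ times the product of the constants in Lemmas A.2 and A.3 is at most $1/2$. Apply these lemmas with $J=k=0$ and sum over $j$. This gives

$$|\nu(u)|\le2\sup_{\mathcal Q}|u|.$$

Thus $\nu$ is a signed measure on $\mathcal Q$ of norm at most $2$.

If $u$ depends only on $\delta$, then $L_\Pi u=\partial_\delta^{2n}u$, and so $\nu(u)=\int u\,dG$. The $\delta$-marginal of $\nu$ is therefore $G$. In particular, $\nu$ has total mass zero, and $\int|\delta|\,d\nu\ge c\eta$ by (10).

Now let $u=\mathrm E_{\delta,s}f(Z)\in\mathcal V_t$ with $|f|\le1$. If $t<n$, then $\nu(u)=0$ by Lemma A.1.

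Suppose that $t\ge n$. Then $t/2\ge\sqrt S$, so the elements of $U$ that are at least $t/2$ are exactly $\tau_1,\dots,\tau_J$ for some $J\le M$. By Lemma A.1, we may replace $\Pi$ by $\Pi_{t,J}$ when computing $\nu(u)$. Apply Lemmas A.2–A.4 with $k=\lfloor S/t\rfloor\le n$. Since $tk\le S$,

$$
|\nu(u)|\le2\theta\,(e^4\eta\sqrt{tk})^k\le2\theta e^{-3k}\le2e^3\,\theta\,e^{-3S/t}.
$$

By (3), the factors of $B_U(t)$ with $\tau<t/2$ have product at least $e^{-3S/t}$. The product of the other factors has modulus $\theta$. Hence, for every $t$,

$$|\nu(u)|\le2e^3|B_U(t)|.$$

The positive and negative parts $\nu^\pm$ have equal mass, which is at most $1$. Form $R_0$ and $R_1$ from $\nu^+/(2e^3)$ and $\nu^-/(2e^3)$ by placing the remaining mass at $(\delta,s)=(0,0)$. Then $R_0-R_1=\nu/(2e^3)$, so their magnitudes differ by at least $c/\sqrt S$. Moreover,

$$
\mathrm{TV}(P_t^{R_0},P_t^{R_1})=\frac12\sup_{|f|\le1}\frac{|\nu(u)|}{2e^3}\le\frac12|B_U(t)|.
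$$

**Part 2.** Choose $U$ with $\Sigma(U)\le S$ and $\sum_iB_U(t_i)^2\le3/2$. Apply part 1 to two copies of $U$, with $2S$ in place of $S$. The two laws of the whole sample are at total variation distance at most $\frac12\sum_iB_U(t_i)^2\le3/4$. Le Cam's two-point inequality gives

$$
\mathcal M_1(\mathbf t)\ge\tfrac12\big(1-\tfrac34\big)\big(\|\Delta_{R_0}\|_1-\|\Delta_{R_1}\|_1\big)\ge c/\sqrt S.
$$

The particular case follows from $I(\Sigma(T))=0$.

**Part 3.** The definition of $S_*$ gives $I(2S_*)\le2S_*$. By (2), $I(4S_*)\le4S_*^2/N_{\min}\le1$. Since $4S_*\ge1$, part 2 applies. ∎

## B Proofs of Upper Bounds

Fix $\Omega\ge1$, and write

$$\beta=\Omega^2,\qquad\gamma=8\Omega,\qquad\alpha=\beta+\gamma\le9\Omega^2.$$

The map $\zeta(t)=\alpha/(t+\beta)$ takes the region $\mathcal D=\{t\in\mathbb C:|t+\beta|>\alpha\}$ conformally onto the punctured unit disc. Write $\zeta_i=\zeta(t_i)$.

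The Hardy space $H^2$ consists of the power series $f=\sum_kf_k\zeta^k$ with $\|f\|_{H^2}^2=\sum_k|f_k|^2<\infty$. This norm is at most the supremum of $|f|$ on the disc. The reproducing kernel at a real point $a$ is $1/(1-a\zeta)$. Cauchy–Schwarz therefore gives

$$
\Big|\sum_{i\in A}w_i(1+\beta/t_i)^2f(\zeta_i)\Big|\le\|f\|_{H^2}\sqrt{w^\top Kw}. \tag{12}
$$

### B.1 The bias

Let $F_R$ be the distribution function of $\Delta_R$, and put $H_R(x)=\mathrm E_R\widehat H(x)$.

**Lemma B.1.** *For every $R$,*

$$\int_{\mathbb R}|H_R-F_R|\le\frac C\Omega\Big(1+\sqrt{w^\top Kw}\Big).$$

*Proof.* Both $H_R$ and $F_R$ are linear in $R$, so we may assume that $R$ is a point mass. Let the step $W\in[-1,1]$ have mean $\delta$ and variance $v\le1$. Put $\phi(\omega)=\mathrm Ee^{\mathrm i\omega(W-\delta)}$.

For complex $|\omega|\le1/4$, Taylor's formula and $\mathrm E|W-\delta|^3\le2v$ give

$$
|\phi(\omega)-1+v\omega^2/2|\le0.6\,v|\omega|^3,\qquad|\phi(\omega)-1|\le v|\omega|^2.
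$$

Thus $\psi=\log\phi$ is analytic there. Since $|\psi-(\phi-1)|\le|\phi-1|^2$,

$$
|\psi(\omega)+v\omega^2/2|\le v|\omega|^3. \tag{13}
$$

Cauchy's estimates then give $|\psi''(\omega)|\le C$ and $|\psi'(\omega)|\le C|\omega|$ for $|\omega|\le1/8$.

Every $t\in\mathcal D$ has $|t|>8\Omega$. For real $|\xi|\le\Omega$ and $t\in\mathcal D$, we may therefore define

$$\chi_t(\xi)=\exp\big(t\,\psi(\xi/t)\big).$$

When $t$ is a positive integer, this is the characteristic function of $Z/t-\delta$.

Squaring the inequality $|t+\beta|>\beta+\gamma$ shows that $\operatorname{Re}(1/t)\ge\gamma/|t|^2-1/(2\beta)$. By (13),

$$
\log|\chi_t(\xi)|\le v\xi^2\Big(-\frac12\operatorname{Re}\frac1t+\frac{|\xi|}{|t|^2}\Big)\le\frac{v\xi^2}{4\beta}\le\frac14.
$$

Differentiating twice in $\xi$ gives $\chi_t''=\big(\psi''(\xi/t)/t+\psi'(\xi/t)^2\big)\chi_t$. Hence

$$
\left|\Big(\frac t{t+\beta}\Big)^2\chi_t''(\xi)\right|\le C\,\frac{|t|+\beta}{|t+\beta|^2}\le\frac{C}{\Omega^2}\qquad(t\in\mathcal D).
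$$

As a function of $\zeta(t)$, the expression inside the modulus is bounded and analytic on the punctured disc, so it extends to the whole disc. Apply (12) to it. The function $\chi=\sum_iw_i\chi_{t_i}$ then satisfies

$$
\chi(0)=1,\qquad\chi'(0)=0,\qquad|\chi''(\xi)|\le\frac{\Gamma}{\Omega^2}\quad(|\xi|\le\Omega), \tag{14}
$$

where $\Gamma=C\sqrt{w^\top Kw}$.

Put $D(x)=H_R(x+\delta)-\Phi(\Omega x)$. This is the distribution function of a signed measure with mass zero and finite first absolute moment, so it is integrable. Let $\phi_0$ be the characteristic function of $\Phi$, which is $C^1$ and supported in $[-1,1]$. The Fourier transform of $D$ is

$$
\widetilde D(\xi)=\mathrm i\,\phi_0(\xi/\Omega)\,\frac{\chi(\xi)-1}{\xi}
=\mathrm i\,\phi_0(\xi/\Omega)\int_0^1\chi'(r\xi)\,dr.
$$

It vanishes outside $[-\Omega,\Omega]$. By (14), $|\widetilde D|\le\Gamma/\Omega$ and $|\widetilde D'|\le C\Gamma/\Omega^2$. Plancherel's theorem gives $\int(1+\Omega^2x^2)D(x)^2dx\le C\Gamma^2/\Omega$. Cauchy–Schwarz then gives $\int|D|\le C\Gamma/\Omega$.

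Finally, $\int|\Phi(\Omega x)-\mathbf 1\{x\ge0\}|\,dx\le C/\Omega$. Adding the last two bounds proves the lemma. ∎

### B.2 The weights

We use the following standard facts [Dur70, Chapter 2]. A nonzero $f\in H^2$ factors as $f=bg$, where $b$ is the Blaschke product of its zeros, $g$ has no zeros, and $\|g\|_{H^2}=\|f\|_{H^2}$. Moreover, $\log|g|$ is at most the Poisson integral of the boundary values of $\log^+|g|$.

**Lemma B.2.** *There is an absolute constant $C_1\ge1$ with the following property. If $\|f\|_{H^2}\le3$ and $|f(0)|\ge1/2$, then some multiset $U$ with $\Sigma(U)\le C_1\Omega^2$ satisfies*

$$
B_U(t)=0\ \text{ for integers }1\le t<16\Omega,\qquad|B_U(t)|\le C|f(\zeta(t))|\ \text{ for }t\ge16\Omega.
$$

*Proof.* Write $f=bg$ as above. Then $1/2\le|g(0)|\le3$ and $|b(0)|\ge1/6$. Let $t\ge2\gamma$, and put $t'=t-\gamma\ge t/2$ and $r=\zeta(t)=\alpha/(\alpha+t')$.

*The zero-free factor.* Let $P$ be the Poisson integral of $\log^+|g|$. Then $P-\log|g|$ is nonnegative and harmonic, with value at most $3+\log2\le4$ at the origin. Harnack's inequality gives

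$$
-\log|g(r)|\le4\,\frac{1+r}{1-r}\le16+\frac{16\alpha}t.
$$

*The zeros.* Write the moduli of the zeros $z_j$ of $f$ as $|z_j|=\alpha/(\alpha+\sigma_j)$, with $\sigma_j>0$. Since $\prod_j|z_j|=|b(0)|\ge1/6$, we have $\sum_j\sigma_j\le5\alpha$. The identity

$$
1-\left|\frac{r-z}{1-\bar zr}\right|^2=\frac{(1-r^2)(1-|z|^2)}{|1-\bar zr|^2}
$$

shows that replacing a zero by its modulus can only decrease the modulus of its factor at $r$. Hence

$$
\left|\frac{r-z_j}{1-\bar z_jr}\right|\ge\frac{\alpha|t'-\sigma_j|}{\alpha(t'+\sigma_j)+t'\sigma_j}\ge|z_j|\,\frac{|t'-\sigma_j|}{t'+\sigma_j}.
$$

If $\sigma_j<\gamma/2$, then $\sigma_j\le t'/2$. By (3), the last fractions for these indices have product at least $e^{-30\alpha/t}$.

For each of the finitely many other indices, put $\tau_j=\sigma_j+\gamma\le3\sigma_j$. The last fraction is then at least $|t-\tau_j|/(t+\tau_j)$. These $\tau_j$ form a multiset $U_0$, independent of $t$, with $\Sigma(U_0)\le15\alpha$. Altogether,

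$$
|f(\zeta(t))|\ge\frac{e^{-16}}6\,e^{-46\alpha/t}\,|B_{U_0}(t)|.
$$

Form $U$ by adding to $U_0$ all positive integers below $16\Omega$, together with $\lceil23\alpha\rceil$ further copies of $1$. By (3), these copies contribute a factor of at most $e^{-46\alpha/t}$. The sum of $U$ is at most an absolute constant times $\Omega^2$. ∎

**Lemma B.3.** *If $I(C_1\Omega^2)>0$, then $A\ne\emptyset$, and for every $\mu>0$,*

$$V(\Omega,\mu)\le4+\frac{C\mu}{I(C_1\Omega^2)}.$$

*Proof.* If $A$ were empty, Lemma B.2 with $f=1$ would give $I(C_1\Omega^2)=0$.

Put $y=(K+\mu\,\mathrm{Id})^{-1}\mathbf 1$, so that $1/V=y^\top Ky+\mu\|y\|_2^2$. We may assume that $V>4$. Define

$$
f_1(\zeta)=\sum_{j\in A}\frac{y_j(1+\beta/t_j)^2}{1-\zeta_j\zeta},\qquad
f(\zeta)=\Big(1-\frac\beta\alpha\zeta\Big)^2-f_1(\zeta).
$$

Then $\|f_1\|_{H^2}^2=y^\top Ky\le1/4$. Hence $|f(0)|\ge1/2$ and $\|f\|_{H^2}\le\sqrt6+1/2<3$.

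For $i\in A$ we have $1-\beta\zeta_i/\alpha=(1+\beta/t_i)^{-1}$. Therefore

$$(1+\beta/t_i)^2f(\zeta_i)=1-(Ky)_i=\mu y_i,$$

and so $|f(\zeta_i)|\le\mu|y_i|$. Lemma B.2 now gives

$$
I(C_1\Omega^2)\le C\sum_{i\in A}|f(\zeta_i)|^2\le C\mu^2\|y\|_2^2\le C\mu/V.\qquad∎
$$

### B.3 Proof of Theorem 2.2

The Wasserstein error never exceeds $2$, so we may assume that $S_*\ge6C_1$.

**Part 1.** The summands in (5) are independent and $0\le\Phi\le1$. Thus $\operatorname{Var}\widehat H(x)\le\|w\|_2^2/4$ for every $x$. Take $\mu=\Omega^2$. The definition of $\widehat\Delta$ and Lemma B.1 give

$$
\begin{aligned}
\mathrm E\,W_1(\widehat\Delta,\Delta_R)&\le2\,\mathrm E\int_{-1}^1|\widehat H-F_R|\\
&\le\frac C\Omega\Big(1+\sqrt{w^\top Kw}\Big)+2\|w\|_2
\le\frac{C\sqrt{1+V(\Omega,\Omega^2)}}\Omega.
\end{aligned}
$$

The chosen $\Omega$ minimizes the last expression, so it suffices to exhibit one good candidate. Take the power of two with $S_*/8<C_1\Omega^2\le S_*/2$. By (2), $I(C_1\Omega^2)\ge S_*/2$. Lemma B.3 shows that this candidate has $A\ne\emptyset$ and $V(\Omega,\Omega^2)\le C$. The error is therefore at most $C/\sqrt{S_*}$.

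**Part 2.** Write $\Sigma=\Sigma(T)$. By (2) and sparsity,

$$I(S_*/6)^3\ge N_{\min}^2\,I(S_*/2)\ge N_{\min}^2\,S_*/2\ge\Sigma^6.$$

Take $\Omega^2=S_*/(6C_1)$ and $\mu=\Sigma^2$. By Lemma B.3, the weights (4) satisfy $w^\top Kw\le C$ and $\|w\|_2\le C/\Sigma$.

Put $d_t=\mathrm{TV}(P_t^R,P_t^{\widehat R})$. Then $|H_R-H_{\widehat R}|\le\sum_i|w_i|d_{t_i}$ pointwise. Apply Lemma B.1 to both $R$ and $\widehat R$, and then use Cauchy–Schwarz:

$$
W_1(\Delta_{\widehat R},\Delta_R)\le\frac C\Omega+2\|w\|_2\Big(\sum_{t\in T}N_td_t^2\Big)^{1/2}. \tag{15}
$$

We bound the last sum by the likelihood and Pinsker argument of [VKVK19, VKK19]. Let $\widehat P_t$ be the empirical law of the differences of length $t$. The MLE minimizes $\sum_tN_t\,\mathrm{KL}(\widehat P_t\|P_t^{R'})$ over $R'$. The triangle and Pinsker inequalities therefore give

$$
\sum_tN_td_t^2\le\sum_tN_t\Big[\mathrm{KL}(\widehat P_t\|P_t^R)+\mathrm{KL}(\widehat P_t\|P_t^{\widehat R})\Big]\le2\sum_tN_t\,\mathrm{KL}(\widehat P_t\|P_t^R).
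$$

A difference of length $t$ takes at most $2t+1$ values. Bounding KL by the chi-squared divergence gives $N_t\,\mathrm E\,\mathrm{KL}(\widehat P_t\|P_t^R)\le2t$. Hence $\mathrm E\sum_tN_td_t^2\le4\Sigma$.

The expectation of (15) is thus at most $C/\Omega+C/\sqrt\Sigma$. Since $S_*\le\Sigma$, this is at most $C/\sqrt{S_*}$. ∎

## C Proofs of the Corollaries

**Proof of Corollary 2.1.** The lower bound is Theorem 2.1(2). For the upper bound, write $\Sigma=\Sigma(T)$. It suffices to show that $S_*\ge\Sigma/4$.

Suppose that $\Sigma(U)<\Sigma/4$. The intervals $(t-\frac12,t+\frac12)$, for $t\in T$, are disjoint. If each contained an element of $U$, we would have $\Sigma(U)\ge\Sigma/2$. So some $t\in T$ satisfies $|t-\tau|\ge1/2$ for all $\tau\in U$. For $\tau\ge t/2$,

$$\frac{|t-\tau|}{t+\tau}\ge\frac1{4t+1}\ge e^{-2t}\ge e^{-4\tau}.$$

For $\tau<t/2$, the lower bound $e^{-4\tau}$ follows from (3). Thus $|B_U(t)|\ge e^{-\Sigma}$, and

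$$\sum_iB_U(t_i)^2\ge N_{\min}e^{-2\Sigma}\ge\Sigma/4.\qquad∎$$

**Proof of Corollary 2.2.** Put $\Lambda=\log(t/(mh))$ and $k=\min\{m,\log N/\Lambda\}$. Since $\log2\le\Lambda\le\log N$, we have $k\ge1$.

For the lower bound, the choice $U=T$ gives $I(mt)=0$. Alternatively, let $U$ consist of $\lceil\log N/\Lambda\rceil$ copies of $t$. Each factor of $B_U(t_i)$ then has modulus at most $mh/t=e^{-\Lambda}$, so $\sum_iB_U(t_i)^2\le1$. Together these choices give $I(2tk)\le1$, and Theorem 2.1(2) applies.

For the upper bound, put $a=\epsilon/148$ and suppose that $\Sigma(U)\le atk$. Call $\tau\in U$ *large* if $\tau\ge t/4$. There are at most $4ak\le m/2$ large elements. For each of them, mark a nearest point of $T$. The set $T'$ of unmarked points has size $m'\ge m/2$.

Fix a large $\tau$. Any $r+1$ points of $T$ span an interval of length at least $rh$. Since a nearest point to $\tau$ was removed, the $r$th nearest point of $T'$ is at distance at least $rh/2$ from $\tau$. The geometric mean of $|t'-\tau|$ over $t'\in T'$ is therefore at least

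$$(m'!)^{1/m'}\,h/2\ge mh/(4e).$$

If $\tau\le2t$, the geometric mean of $|t'-\tau|/(t'+\tau)$ is consequently at least $mh/(12et)\ge e^{-7\Lambda}$. If $\tau>2t$, each such ratio is at least $1/3\ge e^{-7\Lambda}$.

By (3), the elements that are not large contribute a factor of at least $e^{-6ak}\ge e^{-9ak\Lambda}$ at every point of $T$. The geometric mean of $|B_U|$ over $T'$ is thus at least $e^{-37ak\Lambda}\ge N^{-\epsilon/4}$. The inequality of arithmetic and geometric means gives

$$
\sum_iB_U(t_i)^2\ge\lfloor N/m\rfloor\,m'\,N^{-\epsilon/2}\ge\tfrac14N^{1-\epsilon/2}.
$$

Hence $S_*\ge\min\{atk,\frac14N^{1-\epsilon/2}\}$. Since $tk\le N^{1-\epsilon}\log_2N$, this is at least $c_\epsilon tk$ for some $c_\epsilon>0$. Apply Theorem 2.2(1). ∎

**Proof of Corollary 2.3.** Every admissible design has $\Sigma(T)\le mt$, so $I(mt)=0$. If $U$ consists of $\lceil t\log N/4\rceil$ copies of $1$, then (3) gives $B_U(t_i)^2\le1/N$ for every $i$. Theorem 2.1(2), applied to these two choices, proves the lower bound.

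For the upper bound, put $m_0=\min\{m,\lfloor t/2\rfloor\}$ and $h=\lfloor t/(2m_0)\rfloor$. Then $m_0\ge m/3$ and $t/4\le m_0h\le t/2$. Divide the individuals as evenly as possible among the lengths $t,t-h,\dots,t-(m_0-1)h$, and apply Corollary 2.2. ∎
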